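# REGRET IS ENOUGH TO EXPLORE: WHICH ACTORS INHERIT THE ACCURACY OF THEIR CRITICS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An actor that hedges against critic error also decides which errors get corrected. Worst-case regret over plausible critics has been proposed as such a hedge, but the analysis covers a single update. We study the whole learning loop. Give the actor an upper and a lower critic, and let it minimize the larger of its two regrets, separately at each state. This myopic rule obeys a conservation law: the gap between the critics' optimal values equals the Bellman residual that the actor expects to encounter. It therefore explores deeply, and it inherits the critics' convergence rate in every episode. We then characterize the rules that inherit a given rate, among all rules that are affine invariant and avoid dominated actions. Minimax regret is the only Pareto-efficient one that inherits every rate. Any other loses a factor exponential in the horizon at some rate. We obtain polynomial-time algorithms whose policy in every episode $t$ is $\widetilde O(t^{-1/2})$-optimal in tabular and linear MDPs. One tabular variant has the minimax leading term.

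## 1 INTRODUCTION

A learned evaluator improves only where decisions send it data. In actor-critic learning, the rule that turns critic values into actions therefore has two jobs. It must limit the damage caused by current errors, and it must expose those errors. Pessimism can neglect the second job forever. Optimism does the second job well, but can execute poor policies late in training (Liu et al., 2024).

Anonymous (2027) proposes a third rule: minimize the worst regret over a set of plausible critics. For twin critics, this gives the actor whichever critic reports the larger regret. The experiments in that paper are online, while its theory fixes one state and one ambiguity set. Two questions remain. Does a regret-minimizing actor learn a good policy from its own data? Is there a reason to prefer regret to the many other compromises between optimism and pessimism?

There are grounds for doubt. The regret objective assigns no value to information. An actor that hedges at each of $H$ consecutive states also seems likely to reach a distant uncertain state with exponentially small probability. We show that both questions nevertheless have positive answers when the two critics are *ordered*, one bounding the optimal values from above and the other from below.

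Our contributions are:

- **A conservation law.** The regret actor encounters exactly as much Bellman residual as the critics leave unresolved, and its loss is at most $H+1$ times that amount (Theorem 1).
- **A characterization of actor rules.** Two inequalities decide whether a rule passes a given rate from the critics to the policy. Requiring every rate singles out minimax regret (Theorem 2).
- **Efficient guarantees for every episode.** We give polynomial-time uniform last-iterate guarantees for tabular and linear MDPs (Theorems 3 and 4). The earlier guarantee of this kind for MDPs is tabular and eliminates over exponentially many policies (Liu et al., 2024).
- **A requirement on the ambiguity set.** With an unordered twin segment, a rectangle, or a feature ellipsoid, exact regret minimization can stop learning (Proposition 3).

## 2 Decision model and ordered critics

Consider an episodic MDP with horizon $H$, disjoint layers of states, a fixed initial state $s_1$, and finite action sets. Rewards lie in $[0,1]$ and have mean $r$. The transition kernel is $P$, and all values vanish after layer $H$. Write
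$$V_Q(s)=\max_aQ(s,a),\qquad \mathcal TQ=r+PV_Q,\qquad \Delta^\pi(s)=V^\star(s)-V^\pi(s).$$
The notation $\mathbb E_s^\pi\sum f$ means the expected sum of $f$ along a trajectory of $\pi$ from $s$. We omit $s$ when $s=s_1$. The policy of episode $t$ is $\pi_t$, and $\Delta_t=\Delta^{\pi_t}(s_1)$.

A *bracket* is a pair of critics $U,L$ with values in $[0,H]$ such that
$$U\ge\mathcal TU,\qquad L\le\mathcal TL.$$
Backward induction gives $L\le Q^\star\le U$. Define the *width*, the *gap*, and the *residual* by
$$w=U-L,\qquad g=V_U-V_L,\qquad \varepsilon=(U-\mathcal TU)+(\mathcal TL-L)=w-Pg. \tag{1}$$
The residual is the local error of the critics, which shrinks where data are collected. The gap measures what remains unknown about the optimal value. A sequence of brackets is *nested* if $U_t$ is nonincreasing and $L_t$ is nondecreasing in $t$. Section 5 learns such sequences from data.

At each state, take the segment between $L(s,\cdot)$ and $U(s,\cdot)$ as the ambiguity set. Regret is convex in the critic, so only the endpoints matter (Anonymous, 2027). The *regret actor* plays
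$$\pi(\cdot\mid s)\in\arg\min_q\max\{\rho_U(q),\rho_L(q)\},\qquad \rho_Q(q)=V_Q(s)-\mathbb E_qQ(s,\cdot). \tag{2}$$
It has no tuning parameter and sees only the two critics at the current state.

### 2.1 Why might hedging explore deeply?

**Example 1** (A long corridor). At stage $h$, the agent can leave with a known payoff $v_h$ or continue. Here $1>v_1>\dots>v_H>v_{H+1}=0$. Continuing through all stages earns an unknown payoff in $[0,1]$, so continuing at stage $h$ has bracket $[v_{h+1},1]$.

A pessimist leaves immediately. An optimist always continues, risking a loss of $v_1$ even when the possible gain $1-v_1$ is tiny. Tossing a fair coin between the critics at each stage reaches the end with probability $2^{-H}$. The regret actor continues with probability $(1-v_h)/(1-v_{h+1})$. These probabilities telescope, so it reaches the end with probability $1-v_1$, however long the corridor is.

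## 3 From statewise regret to a conservation law

### 3.1 Equal regrets preserve the gap

At a fixed state,
$$\rho_U(q)-\rho_L(q)=g-\mathbb E_qw. \tag{3}$$
Call $q$ *efficient* if no distribution lowers one regret without raising the other.

**Proposition 1** (Equalization). *The minimizers in (2) are exactly the efficient distributions with $\mathbb E_qw=g$. One of them uses at most two actions, so it can be found by checking all pairs.*

We also consider the *two-action actor*. It solves (2) over just one maximizer of $U(s,\cdot)$ and one maximizer of $L(s,\cdot)$. This restriction changes neither maximum, so it too satisfies $\mathbb E_qw=g$.

### 3.2 Exploration and loss

Substituting $w=\varepsilon+Pg$ turns equalization into a linear Bellman equation for the gap.

**Theorem 1** (Conservation and loss). *For every bracket and every state $s$, the regret actor satisfies*
$$\mathbb E_s^\pi\sum\varepsilon=g(s),\qquad \Delta^\pi(s)\le(H+1)\,g(s). \tag{4}$$
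*The two-action actor satisfies (4) and, when $g(s)>0$,*
$$\Delta^\pi(s)\le g(s)\Big(1+\sqrt{\tfrac H2\log\tfrac{eH}{g(s)}}\Big). \tag{5}$$
*If either actor is run with nested brackets, then for every $t$,*
$$\Delta_t\le\frac{H+1}{t}\sum_{k\le t}\mathbb E^{\pi_k}\sum\varepsilon_k. \tag{6}$$

The sum in (6) is the familiar sum of residuals along the agent's own trajectories. For an optimistic actor, it bounds cumulative loss. Here its average controls the loss of the current policy.

The horizon factor in (4) is nearly unavoidable when the guarantee must hold at every state.

**Proposition 2** (The horizon factor). *For every $H$ there are an MDP and a bracket with the following property. If a Markov policy satisfies $g(s)\le C\,\mathbb E_s^\pi\sum\varepsilon$ and $\Delta^\pi(s)\le Cg(s)$ at all states, then $C=\Omega(H/\log H)$. This holds even if the policy is chosen with knowledge of the MDP.*

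The initial gap in this instance is exponentially small, which is consistent with (5).

## 4 Which rule should the actor follow?

### 4.1 Rules and rates

An *actor rule* $F$ maps each pair of vectors $u\ge l$, of any finite length, to a distribution over their coordinates. It induces the policy $\pi(\cdot\mid s)=F(U(s,\cdot),L(s,\cdot))$. We require two properties.

1. **Invariance.** $F(cu+b\mathbf 1,cl+b\mathbf 1)=F(u,l)$ for all $c>0$ and $b\in\mathbb R$.
2. **No dominated actions.** $F$ gives no mass to an action if another action is at least as good under both critics and better under one.

With suitable tie-breaking, these rules include greedy play on the lower critic, the upper critic, or any fixed blend. They also include random critic selection and minimax regret.

Let $n_t(s,a)$ count visits before episode $t$, and put $\bar n_t=\max\{1,n_t\}$. A *critic of rate* $\alpha\in(0,1]$ supplies a bracket before each episode, nested in the previous one, with
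$$\varepsilon_t\le H\,\bar n_t^{-\alpha}.$$
It may depend on the MDP and on the history, since we want actors that work with any critic this accurate.

A rule *inherits rate* $\alpha$ if one polynomial gives
$$\mathbb E\Delta_t\le\operatorname{poly}(N,\log t)\,t^{-\alpha}$$
for every MDP with $N$ state-action pairs, every critic of rate $\alpha$, and every $t$. Note that $N\ge H$.

### 4.2 Regret is the only efficient rule that inherits every rate

**Theorem 2** (Characterization). *An actor rule $F$ inherits rate $\alpha$ if and only if, for all $u\ge l$,*
$$\mathbb E_qw\ \le\ g\ \le\ \big(\mathbb E_qw^{1/\alpha}\big)^{\alpha}, \tag{7}$$
*where $q=F(u,l)$, $w=u-l$, and $g=\max u-\max l$.*

*If (7) fails for even one pair, then for all large $H$ there are an MDP with $N=H^{O(1)}$, a critic of rate $\alpha$, and an episode $t=e^{O(H)}$ with*
$$\mathbb E\Delta_t\ge e^{\Omega(H)}\,t^{-\alpha}.$$
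*The constants may depend on $F$ and $\alpha$.*

*In particular, a rule with efficient outputs inherits every rate in $(0,1]$ if and only if it always minimizes worst-case regret as in (2).*

The left inequality limits optimism. If it fails, uncertainty is amplified at each stage, and a small possible gain can trigger a large loss. The right inequality limits pessimism. If it fails, the information collected decays at each stage.

At $\alpha=1$ the inequalities meet, and by (3) they force equal regrets. At $\alpha=1/2$ other rules also qualify, and the regret actor attains the largest expected width among them.

For instance, take $u=(1,0)$ and $l=(-x,0)$ with $x>0$. Condition (7) requires the first action to have probability between $(1+x)^{-1/\alpha}$ and $(1+x)^{-1}$. Hence no deterministic rule inherits any rate. Neither does selecting between the critics with a fixed probability.

## 5 Learned critics and guarantees for every episode

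Appendix C builds nested brackets by standard methods. Both algorithms run in polynomial time per episode and need neither a target accuracy nor a final episode count.

For tabular MDPs we add a variant that hedges only once. Let $\pi^U$ and $\pi^L$ be greedy for the two critics. Appendix C.1 computes a number $W\ge g(s_1)$ that bounds $V_U(s_1)-V^{\pi^U}(s_1)$. The *once-per-episode actor* follows $\pi^U$ with probability $p=g(s_1)/W$, and follows $\pi^L$ otherwise. This choice equalizes the regret bounds $(1-p)g(s_1)$ and $p(W-g(s_1))$.

**Theorem 3** (Tabular MDPs). *Suppose each layer has at most $S$ states, each with at most $A$ actions. Let $\iota=\log(20S^2AHt^2/\delta)$. Run any of the three actors with the critic of Appendix C.1. With probability at least $1-\delta$, for all $t$,*
$$g_t(s_1)\le G_t:=C\Big(\iota\sqrt{H^3SA/t}+\iota^2H^3S^2A/t\Big),$$
*where $C$ is absolute. On the same event,*

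- *$\Delta_t\le(H+1)G_t$ for the regret actor;*
- *$\Delta_t\le\widetilde O(\sqrt H)\,G_t$ for the two-action actor;*
- *$\Delta_t\le2G_t$ for the once-per-episode actor.*

The last bound has the optimal leading term up to logarithms. Indeed, worst-case cumulative regret is $\Omega(\sqrt{H^3SAT})$ when $S\ge6$, $A\ge2$, $H$ is at least a constant multiple of $\log S$, and $T\ge HSA$ (Domingues et al., 2021).

In a linear MDP (Jin et al., 2020), the learner knows features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$. At each layer and for each $V$ with values in $[0,H]$, we have $r+PV=\phi^\top\theta_V$ for some $\|\theta_V\|\le2H\sqrt d$.

**Theorem 4** (Linear MDPs). *With the critic of Appendix C.2, with probability at least $1-\delta$, the regret actor satisfies $\Delta_t=\widetilde O(d^2H^{7/2}/\sqrt t)$ for all $t$. The corresponding bound for the two-action actor is $\widetilde O(d^2H^3/\sqrt t)$.*

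## 6 Why the order of the critics matters

Consider one state and three actions, with features $z_0=(1,0)$ and $z_\pm=(\frac34,\pm\frac12)$. Rewards are deterministic and linear, with parameter $(\frac12,\frac12)$. The parameters $(\frac12,\pm\frac12)$ give the critics
$$Q^+=(\tfrac12,\tfrac58,\tfrac18),\qquad Q^-=(\tfrac12,\tfrac18,\tfrac58).$$
The first is correct, and data from $z_0$ cannot distinguish them.

**Proposition 3** (Unordered ambiguity can stop learning). *Playing $z_0$ surely is the unique minimizer of worst-case regret over each of these sets:*

1. *the segment between $Q^+$ and $Q^-$;*
2. *the rectangle between their pointwise minimum and maximum;*
3. *the unit-ridge regression ellipsoid of any radius $\beta<n$, built from $n$ plays of $z_0$.*

All three sets contain the truth, the ellipsoid whenever $\beta\ge1$. Yet an actor that starts with such data can lose $1/8$ in every later round. In contrast, the segment between the pointwise minimum and maximum has gap $1/8$ and width $1/2$ at $z_\pm$. Its regret actor tries these actions with total probability $1/4$.

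## 7 Conclusion

With ordered critics, minimizing regret at each state gives both deep exploration and a guarantee for every episode. Among the efficient rules of Section 4, nothing else does so at every rate.

The results concern hard regret and valid brackets. They do not show that neural twin critics form a bracket. The guarantees bound the expected return of each episode's randomized policy, so an individual exploratory action can still be poor.

# A The conservation law

## A.1 Equalization

*Proof of Proposition 1.* Suppose $\rho_U(q)>\rho_L(q)\ge0$. Mixing in a little of a $U$-maximizer strictly lowers $\rho_U$, and hence lowers the maximum. The reverse case is symmetric. Thus every minimizer has equal regrets, which by (3) means $\mathbb E_qw=g$.

If a minimizer were inefficient, an improvement would either lower the maximum or be a minimizer with unequal regrets. Both are impossible. Conversely, an efficient equalizer is a minimizer, because a smaller maximum would lower both of its regrets.

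The achievable regret pairs form the convex hull of finitely many points in the plane. An efficient pair lies on its boundary, and hence on a segment between two of those points. □

## A.2 Exploration and loss

For a Markov policy $\pi$, write $\rho_L(s)=\rho_L(\pi(\cdot\mid s))$.

**Lemma 1.** *Every Markov policy satisfies $\Delta^\pi(s)\le g(s)+\mathbb E^\pi_s\sum\rho_L$. If $\mathbb E_\pi w\le g$ at all states, then $\mathbb E^\pi_s\sum g\le Hg(s)$. If $\pi$ also avoids dominated actions, then $\Delta^\pi(s)\le(H+1)g(s)$.*

*Proof.* We have
$$V_L=\rho_L+\mathbb E_\pi L\le\rho_L+\mathbb E_\pi[r+PV_L].$$
Unrolling this and using $V^\star\le V_U$ gives the first claim.

For the second, $\mathbb E_\pi Pg\le\mathbb E_\pi w\le g$, so the gap is a supermartingale along trajectories.

For the third, an action with $U(s,a)<V_L(s)$ is dominated by an $L$-maximizer. Every played action therefore has $V_L(s)-L(s,a)\le w(s,a)$. Hence $\rho_L\le\mathbb E_\pi w\le g$, and the first two claims finish the proof. □

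*Proof of Theorem 1.* Both actors satisfy $g=\mathbb E_\pi w=\mathbb E_\pi[\varepsilon+Pg]$. Unrolling gives the identity in (4). Efficient distributions avoid dominated actions, so Lemma 1 gives the loss bound for the regret actor.

Now consider the two-action actor. At its $U$-maximizer, $V_L-L=w-g\ge0$. At its $L$-maximizer, $V_L-L=0$ and $w\le g$. Therefore
$$\rho_L=\mathbb E_\pi(w-g)_+=\tfrac12\mathbb E_\pi|w-g|\le g,$$
and the first two claims of Lemma 1 give the loss bound in (4).

Let $\psi(x)=x\log(eH/x)$, with $\psi(0)=0$. This function is nonnegative, increasing, and concave on $[0,H]$. When $g>0$, the ratio $w/g$ is a probability density relative to $\pi(\cdot\mid s)$. Pinsker's inequality gives
$$\rho_L^2\le\frac g2\,\mathbb E_\pi\Big[w\log\frac wg\Big]
=\frac g2\big[\psi(g)-\mathbb E_\pi\psi(w)\big]
\le\frac g2\big[\psi(g)-\mathbb E_\pi P\psi(g)\big].$$
The last step uses $\psi(w)\ge\psi(Pg)\ge P\psi(g)$. When $g=0$, both $\rho_L$ and the last difference vanish. These differences are nonnegative and telescope in expectation to $\psi(g(s))$. By Cauchy–Schwarz,
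$$\mathbb E_s^\pi\sum\rho_L\le\sqrt{\tfrac12Hg(s)\,\psi(g(s))},$$
which proves (5).

Finally, nesting makes $g_k(s_1)$ nonincreasing in $k$. Thus $t\,g_t(s_1)\le\sum_{k\le t}g_k(s_1)$, and (4) gives (6). □

# B The characterization

Put $p=1/\alpha$. Each state-action pair is visited at most once per episode, so every run satisfies
$$\sum_{k\le t}\sum_h\frac1{\bar n_k(s_h^k,a_h^k)}\le N(2+\log t). \tag{8}$$

## B.1 Sufficiency

Assume (7), and take $L^p$ norms over a trajectory of $\pi_k$. The right inequality, Minkowski's inequality, and conditional Jensen give
$$\|g_k(s_h)\|_p\le\|w_k(s_h,a_h)\|_p\le\|\varepsilon_k(s_h,a_h)\|_p+\|g_k(s_{h+1})\|_p.$$
Consequently,
$$g_k(s_1)^p\le H^{p-1}\,\mathbb E^{\pi_k}\sum\varepsilon_k^p\le H^{2p-1}\,\mathbb E^{\pi_k}\sum\bar n_k^{-1}.$$
Sum over $k\le t$ and take expectations. Nesting and (8) yield
$$t\,\mathbb E\,g_t(s_1)^p\le H^{2p-1}N(2+\log t).$$
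The left inequality of (7) allows us to apply Lemma 1. With Jensen's inequality,
$$\mathbb E\Delta_t\le(H+1)H^2\big(N(2+\log t)/t\big)^\alpha.$$

## B.2 An MDP that repeats one decision

Fix $u\ge l$ in $\mathbb R^A$ with $\max u=1$ and $\max l=0$. Put $w=u-l$, fix a depth $D$, and set
$$M=\max_a\max\{|u_a|,|l_a|,w_a\}\ge1,\qquad\sigma=M^{-D}/8.$$

The states at depth $j=0,\dots,D-1$ are the count vectors $x\in\mathbb Z_{\ge0}^A$ with sum $j$. Action $a$ increments coordinate $a$. There are at most $D^A$ states. Give state $x$ the scale
$$\sigma_x=\sigma\prod_aw_a^{x_a},\qquad\text{with }0^0=1.$$

Rewards are $\frac12+\sigma_xl_a$, with one exception: in the *high* version of the MDP, rewards at the last depth are $\frac12+\sigma_xu_a$. The version without this exception is the *low* version. All rewards lie in $[\frac38,\frac58]$. At depth $j$, define
$$L(x,a)=\tfrac{D-j}2+\sigma_xl_a,\qquad U(x,a)=\tfrac{D-j}2+\sigma_xu_a.$$

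Then $V_L(x)=(D-j)/2$ and $g(x)=\sigma_x$. Since action $a$ multiplies the scale by $w_a$, both critics satisfy the Bellman equation exactly before the last depth. At the last depth they enclose the reward, with residual $\sigma_xw_a\le1/8$. Thus $(U,L)$ is a bracket. Moreover, $Q^\star=U$ in the high version and $Q^\star=L$ in the low version.

By invariance, a rule $F$ plays $q=F(u,l)$ at every state of positive scale. Once the scale is zero, it stays zero. Put
$$m_1=\mathbb E_qw,\qquad m_p=\mathbb E_qw^p,\qquad\rho_u=1-\mathbb E_qu,\qquad\rho_l=-\mathbb E_ql.$$
The loss of a policy equals its expected sum of $V^\star-Q^\star$. Keeping only the first term in the high version, and only the last in the low version, gives
$$\Delta^\pi_{\rm high}\ge\sigma\rho_u,\qquad\Delta^\pi_{\rm low}\ge\sigma m_1^{D-1}\rho_l,\qquad\mathbb E^\pi\sum\varepsilon^p=\sigma^pm_p^D. \tag{9}$$

## B.3 Necessity

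If $g=0$, an $l$-maximizer has zero width and dominates every action with different values. Then (7) holds automatically. A violating pair therefore has $g>0$, and invariance lets us normalize it as in B.2.

**The right inequality fails.** Here $m_p<1$. Jensen's inequality gives $m_1<1$, so $\rho_u>0$ by (3).

Use the high version with $H=D$. Keep the bracket fixed until some pair has $n_t\varepsilon^p>1$, and from that episode on use $U=L=Q^\star$. This critic has rate $\alpha$. Let
$$m=\max\{m_p,1/2\}<1,\qquad t=\lfloor\sigma^{-p}m^{-D}/2\rfloor.$$

Until the switch, the run coincides with one in which the bracket never changes. In that run, $\sum_{x,a}n_t(x,a)\varepsilon(x,a)^p$ is nondecreasing in time and has mean at most $1/2$, by (9). A switch by episode $t$ requires this sum to exceed $1$. By Markov's inequality, no switch has occurred with probability at least $1/2$. Since $t\ge\sigma^{-p}m^{-D}/4$,
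$$t^\alpha\,\mathbb E\Delta_t\ge\rho_u\,m^{-\alpha D}/8.$$

**The left inequality fails.** Here $m_1>1$, so $\rho_l>0$ by (3).

Take $H=D+1$ and $c=H/2$, and add an initial state with two actions. Action 1 pays $\frac12-\sigma$ and leads to a chain of $D$ single-action states. Each of these pays $\frac12$ and has exact critics. Action 2 pays $\frac12$ and enters the low version, with the bracket of B.2.

Set $t=\lfloor(4\sigma)^{-p}\rfloor$, and use these intervals $[L,U]$ at the initial state:

| Episodes | Action 1 | Action 2 |
|---|---|---|
| Before $t$ | $[c-2\sigma,\ c+2\sigma]$ | $[c-3\sigma,\ c+\sigma]$ |
| At $t$ | $[c-\sigma,\ c-\sigma]$ | $[c,\ c+\sigma]$ |

After episode $t$, use exact critics everywhere. These are nested brackets.

Before episode $t$, action 2 is dominated, so the low version is never visited. All residuals are at most $1$. The only visited pair with a positive residual is action 1, whose residual is $4\sigma\le t^{-\alpha}$. The critic therefore has rate $\alpha$.

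At episode $t$, action 1 is dominated, so the actor enters the low version. Since $t^\alpha\ge1/(8\sigma)$, (9) gives
$$t^\alpha\Delta_t\ge\rho_l\,m_1^{D-1}/8.$$

In both cases $N\le AD^A+D+2$ and $\log t=O(D)$, which proves the exponential lower bound.

Finally, (7) holds for all $\alpha$ exactly when $\mathbb E_qw=g$. Necessity follows from $\alpha=1$, and sufficiency follows from Jensen's inequality. Proposition 1 then gives the last assertion of Theorem 2. □

## B.4 The horizon factor

*Proof of Proposition 2.* Use the low version with $D=H$, $u=(1,\frac12)$, and $l=(-\frac12,0)$. Action 1 raises the scale by half and loses half the current scale. Action 2 halves the scale and loses nothing.

Let $y_j$ be the expected scale after $j$ steps, and let $\ell_j$ be the expected loss at depth $j$. Then
$$y_j/2=2\ell_j+y_j-y_{j+1}.$$
The loss assumption gives $\sum_{i\ge j}\ell_i\le Cy_j$. Summing the displayed identity shows that, for $j<H$,
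$$Y_j:=\sum_{i=j}^Hy_i\le Ky_j,\qquad K=4C+2.$$
Hence $Y_{j+1}\le(1-1/K)Y_j$, and $y_H\le Ke^{-H/K}y_0$. The exploration assumption at the initial state reads $y_0\le Cy_H$. Thus $e^{H/K}\le CK$, which implies $C=\Omega(H/\log H)$. □

# C Learned critics

The symbol $\lesssim$ hides absolute constants, as does $C$. If the learned critics ever fail to be ordered, the actor may act arbitrarily. This does not happen on the events below.

We use one standard fact. For adapted $y_k\in[0,H]$, with probability at least $1-\delta/2$,
$$\sum_{k\le t}\mathbb E[y_k\mid\text{past}]\le2\sum_{k\le t}y_k+2H\log(2/\delta)\qquad\text{for all }t. \tag{10}$$
Indeed, $e^{-z}\le1-z/2$ on $[0,1]$. Hence $\exp\sum_{k\le t}\big(\mathbb E[y_k\mid\text{past}]/(2H)-y_k/H\big)$ is a supermartingale, and Ville's inequality applies.

## C.1 Tabular MDPs

**The critic.** Start with $L_0=0$ and $U_0=H-h+1$ at layer $h$. Before episode $t$, update the layers backward. Unvisited pairs keep their values. For a pair with $n\ge1$ samples and empirical estimates $\hat r,\hat P$, set
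$$b=c\Big(\sqrt{\frac{(1+\operatorname{Var}_{\hat P}V_{L_t})\,\iota}n}+\frac{\hat Pg_t}H+\frac{H^2S\iota}n\Big),$$
$$U_t=\min\{U_{t-1},\ \hat r+\hat PV_{U_t}+b\},\qquad L_t=\max\{L_{t-1},\ \hat r+\hat PV_{L_t}-b\},$$
where $c$ is a sufficiently large absolute constant.

**Concentration.** Write $v=\operatorname{Var}_PV^\star$. Apply the Hoeffding and Bernstein inequalities, with a union bound over pairs, next states, and sample sizes. With probability at least $1-\delta/2$, at all times,
$$|\hat r-r|\le\sqrt{\iota/n},\qquad|(\hat P-P)V^\star|\le\sqrt{2v\iota/n}+H\iota/n,$$
$$|\hat P(s')-P(s')|\le\sqrt{2P(s')\iota/n}+\iota/n.$$
The last bound and AM–GM imply that, for all $f$ with values in $[0,B]$ and all $\lambda\in(0,1]$,
$$|(\hat P-P)f|\le\lambda Pf+2BS\iota/(\lambda n). \tag{11}$$

**Validity.** We induct forward on $t$ and backward on layers, and drop the subscript $t$. At the next layer, $0\le V_L\le V^\star\le V_U\le H$. Apply (11) with $\lambda=1/H$ to $V_U-V^\star$ and to $V^\star-V_L$. For $V\in\{V_U,V_L\}$, this gives
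$$|\hat r+\hat PV-r-PV|\lesssim b^\star:=\sqrt{(1+v)\iota/n}+Pg/H+H^2S\iota/n. \tag{12}$$

The quantities $b/c$ and $b^\star$ are within absolute factors of each other, by the following three comparisons.

- By (11) with $\lambda=1/2$, each of $Pg$ and $\hat Pg$ is at most twice the other plus $8HS\iota/n$.
- Apply the same inequality to $(V_L-\hat PV_L)^2$ and $(V_L-PV_L)^2$. Each of $\operatorname{Var}_PV_L$ and $\operatorname{Var}_{\hat P}V_L$ is then at most twice the other plus $8H^2S\iota/n$.
- Under $P$, the standard deviations of $V_L$ and $V^\star$ differ by at most $\sqrt{HPg}$. Also $\sqrt{HPg\,\iota/n}\le Pg/H+H^2\iota/n$.

For large $c$, the bonus $b$ therefore exceeds the error in (12), so $\hat r+\hat PV_{U_t}+b\ge\mathcal TU_t$. Also $U_{t-1}\ge\mathcal TU_{t-1}\ge\mathcal TU_t$. Hence $U_t\ge\mathcal TU_t$, and symmetrically $L_t\le\mathcal TL_t$.

The brackets are nested by construction. Visited pairs have $\varepsilon\le4b$, and unvisited pairs have $\varepsilon\le H$. In both cases,
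$$\varepsilon\lesssim\xi+Pg/H,\qquad\xi:=\sqrt{(1+v)\iota/\bar n}+H^2S\iota/\bar n.$$

**The two Markov actors.** Equalization gives $g\le\mathbb E_\pi[C\xi+(1+C/H)Pg]$. Unrolling yields
$$g_t(s_1)\lesssim\mathbb E^{\pi_t}\sum\xi_t. \tag{13}$$

**The once-per-episode actor.** Define a function $W$ backward from zero terminal values. If $(s,\pi^U(s))$ is unvisited, put $W(s)=H$. Otherwise put
$$W(s)=\min\{H,\ 4b+(1+1/H)\hat PW+8H^2S\iota/n\},$$
evaluated at that pair. The number used in Section 5 is $W(s_1)>0$.

Both $X=g$ and $X=V_U-V^{\pi^U}$ satisfy $X\le\min\{H,\varepsilon+PX\}$ at the action $\pi^U(s)$. By (11) with $\lambda=1/(2H)$,
$$PW\le(1+1/H)\hat PW+8H^2S\iota/n.$$
Backward induction now shows that both functions are at most $W$.

Conversely, (11) with $\lambda=1/H$ and the bound $g\le W$ give $W\le C\xi+(1+C/H)PW$. Hence $W(s_1)\lesssim\mathbb E^{\pi^U}\sum\xi$. Multiplying by the mixing probability $p=g(s_1)/W(s_1)$ proves (13) for this actor too.

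Unrolling $L\le\mathcal TL$ gives $V^{\pi^L}\ge V_L$. Therefore
$$\Delta_t\le pW(s_1)+(1-p)g_t(s_1)\le2g_t(s_1).$$

**The rate.** We have $0\le PV^\star(s,a)\le V^\star(s)\le H$. Under any policy, telescoping gives
$$\mathbb E^\pi\sum v\le\mathbb E^\pi\sum\big[(V^\star)^2-(PV^\star)^2\big]\le2H\,\mathbb E^\pi\sum[V^\star-PV^\star]\le2H^2.$$
Let $x_k=\mathbb E^{\pi_k}\sum\bar n_k^{-1}$. For $k\le t$, (13) and Cauchy–Schwarz give
$$g_k(s_1)\lesssim H\sqrt{\iota x_k}+H^2S\iota x_k.$$
By (8) and (10), some $k\le t$ has $x_k\lesssim HSA\iota/t$. Nesting then gives $g_t(s_1)\le g_k(s_1)\le G_t$.

The remaining loss bounds follow from (4) and (5), since the right side of (5) is increasing in $g\in(0,H]$. This proves Theorem 3. □

## C.2 Linear MDPs

**The critic.** Let $\iota=\log(4dHt/\delta)$ and $\beta_t=c(dH)^{3/2}\iota$. At each layer, let
$$\Lambda_t=I+\sum_{k<t}\phi_k\phi_k^\top,\qquad\hat\theta_V=\Lambda_t^{-1}\sum_{k<t}\phi_k\big(R_k+V(s_k')\big),$$
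where $R_k$ and $s'_k$ are the observed reward and next state.

Initialize as in C.1. Update at $t=1$, and whenever some layer's determinant exceeds twice its value at the previous update. At an update, proceed backward through all layers with
$$U_t=\min\{U_{t-1},\ \phi^\top\hat\theta_{V_{U_t}}+\beta_t\|\phi\|_{\Lambda_t^{-1}}\},\qquad L_t=\max\{L_{t-1},\ \phi^\top\hat\theta_{V_{L_t}}-\beta_t\|\phi\|_{\Lambda_t^{-1}}\}.$$
By episode $t$ there are at most $K_t=1+dH\log_2(1+t)$ updates. The critics can therefore be stored and evaluated in polynomial time.

**Concentration.** Consider the value functions of this form that take values in $[0,H]$. Each is specified by at most $K_t$ vectors of norm at most $2Ht$, and as many matrices $0\preceq M\preceq\beta_t^2I$.

Minima and maxima are nonexpansive, and
$$\big|\sqrt{\phi^\top M\phi}-\sqrt{\phi^\top M'\phi}\big|\le\|M-M'\|^{1/2}.$$
The family thus has a sup-norm $1/t$-cover with logarithmic size $O(d^3H\iota^2(1+\log c))$.

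For a fixed $V$, the errors $\eta_k=R_k+V(s_k')-\phi_k^\top\theta_V$ are martingale differences bounded by $2H$. Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-\delta'$,
$$\Big\|\sum_{k<t}\phi_k\eta_k\Big\|^2_{\Lambda_t^{-1}}\le4H^2\big(\log\det\Lambda_t+2\log(1/\delta')\big).$$
Take a union bound over layers, episodes, and the covers. Passing from a cover element to a function within $1/t$ of it changes this norm by at most $2$.

Since $\hat\theta_V-\theta_V=\Lambda_t^{-1}(\sum_k\phi_k\eta_k-\theta_V)$, with probability at least $1-\delta/2$ the whole family satisfies
$$|\phi^\top(\hat\theta_V-\theta_V)|\le C(dH)^{3/2}\iota\sqrt{1+\log c}\;\|\phi\|_{\Lambda_t^{-1}}\le\beta_t\|\phi\|_{\Lambda_t^{-1}},$$
provided $c$ is large. The induction of C.1 now shows that the critics are nested brackets, with value functions in the family.

**The rate.** Let $\tau\le k$ be the latest update. The eigenvalues of $\Lambda_\tau^{-1/2}\Lambda_k\Lambda_\tau^{-1/2}$ are at least $1$ and have product at most $2$. Thus $\Lambda_k\preceq2\Lambda_\tau$, and
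$$\varepsilon_k\le4\beta_\tau\|\phi\|_{\Lambda_\tau^{-1}}\le6\beta_k\|\phi\|_{\Lambda_k^{-1}}.$$
At each layer, the elliptical potential bound gives $\sum_{k\le t}\|\phi_k\|^2_{\Lambda_k^{-1}}\le2d\log(1+t)$ (Abbasi-Yadkori et al., 2011). Combining this with nesting, (4), (10), and Cauchy–Schwarz,
$$t\,g_t(s_1)\le\sum_{k\le t}\mathbb E^{\pi_k}\sum\varepsilon_k\lesssim\beta_tH\big(\sqrt{dt\iota}+\iota\big)\lesssim d^2H^{5/2}\iota^2\sqrt t.$$
The loss bounds (4) and (5) now prove Theorem 4. □

# D Related literature

**Regret as a decision criterion.** The statewise objective and its reduction to two endpoints come from Anonymous (2027). Fiechtner and Blanchet (2025) study static distributionally robust regret. The closest conceptual precedent is Manski (2009), who observed that minimax regret diversifies between two treatments and thereby generates data for later cohorts. Our results add multistep exploration, rates, and a converse.

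**Guarantees for individual episodes.** Liu et al. (2024) introduced uniform last-iterate guarantees and showed that optimistic bandit algorithms can fail them. Their MDP algorithm executes deterministic policies, whereas ours use randomization to obtain computational efficiency. Tran et al. (2026) study last-iterate convergence in structured constrained MDPs, with a step size set by a target accuracy. Mixing optimistic and safe policies, as our once-per-episode variant does, also appears in conservative exploration, where the benchmark is a baseline (Li et al., 2023).

**Upper and lower critics.** Brackets are the monotone bounds of McMahan et al. (2005). Dann et al. (2019) use upper and lower values to certify an optimistic policy, without preventing a poor certificate in a given episode. Our tabular critic and the recursion for $W$ adapt that work, Azar et al. (2017), and Ménard et al. (2021). The linear critic combines Jin et al. (2020) with the rarely updated running minima of He et al. (2023). We claim no novelty for these estimation tools.

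**Other ingredients.** Writing a difference of two maxima as an average is a classical linearization. Here that average is taken under the regret actor's own policy. The entropy argument for (5) follows bounds on martingale variation in repeated games (Neyman, 2013). At $\alpha=1/2$, the right inequality of (7) resembles the balance behind inverse-gap weighting (Abe and Long, 1999) and information-directed sampling (Russo and Van Roy, 2018). Theorem 2 shows that an invariant statewise rule must meet it with constant exactly one.
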